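\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,tikz}

\newcommand{\pasep}[1]{P_{\mathrm{ASEP}}^{#1}}
\newcommand{\ATSP}{\mathrm{ATSP}}
\newcommand{\ASEP}{\mathrm{ASEP}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Lower Bounds on the Integrality Gap of Small Asymmetric Traveling Salesman Problems: A Proof by Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the integrality gap $\alpha_n$ of the subtour relaxation of the Asymmetric Traveling Salesman Problem (ATSP) on $n$ nodes. Vercesi, Barta, Gambardella, Gualandi and Mastrolilli showed by computer that $\alpha_{16}\ge 28/19$, $\alpha_{17}\ge 55/37$ and $\alpha_n\ge 3/2$ for $18\le n\le 22$. We derive all these bounds from one short argument that needs no computer. The instances consist of three paths placed on the sides of a triangle, and a tour is analyzed by counting how often it crosses each side. The same argument gives $\alpha_{15}\ge 19/13$, improving on $16/11$.
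\end{abstract}

\section{Introduction}

The integrality gap of a linear relaxation measures how far its optimum can fall below the integer optimum. A lower bound on the gap consists of an instance, a cheap fractional solution, and a proof that every integer solution is expensive. For small instances of the Asymmetric Traveling Salesman Problem (ATSP), the last step is usually left to a computer. The following is known about the gap $\alpha_n$ on $n$ nodes.

\begin{itemize}
\item Charikar, Goemans and Karloff \cite{CGK}, and Boyd and Elliott-Magwood \cite{BE,EM}, constructed families whose gap tends to $2$. Svensson, Tarnawski and V\'egh \cite{STV} proved that $\alpha_n$ is bounded.
\item Elliott-Magwood \cite{EM} determined $\alpha_n$ for $n\le 7$ and gave lower bounds for larger $n$, among them $\alpha_{15}\ge 16/11$ and $\alpha_{18}\ge 3/2$. Sosso, Bernardelli and Gualandi \cite{SBG} computed the largest gap over half-integer vertices for $n\le 12$.
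\item The main result of Vercesi et al.\ \cite[Section 5.4, Table 3]{VBGGM} is the list of bounds
\begin{equation}\label{eq:known}
\alpha_{16}\ge \tfrac{28}{19},\qquad \alpha_{17}\ge\tfrac{55}{37},\qquad \alpha_n\ge\tfrac32\quad(18\le n\le 22).
\end{equation}
They collapse or expand $2$-cycles in the $18$-node vertex of \cite{EM}. For each resulting vertex they compute the worst costs from a linear program that has a constraint for each of the $(n-1)!$ tours. We know of no other proof for $n=16$ or $n=17$.
\end{itemize}

\paragraph{The problem.}
Let $K_n=(V,A)$ be the complete digraph on $n$ nodes. For $S\subset V$, write $\delta(S)$ for the set of arcs leaving $S$, and $\bm x(\delta(S))$ for the sum of $\bm x$ over these arcs. The polytope $\pasep n$ of the Asymmetric Subtour Elimination Problem (ASEP) consists of the vectors $\bm x\in\mathbb R^A_+$ with
\begin{align}
\sum_{u\ne v}x_{uv}=\sum_{u\ne v}x_{vu}&=1 &&\text{for all } v\in V,\label{eq:deg}\\
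\bm x(\delta(S))&\ge 1&&\text{for all } \emptyset\ne S\subsetneq V.\label{eq:cut}
\end{align}
For $\bm c\in\mathbb R^A_+$, let $\ATSP(\bm c)$ be the least cost of a Hamiltonian cycle, and let $\ASEP(\bm c)$ be the minimum of $\bm c^T\bm x$ over $\pasep n$. Then
\[
\alpha_n:=\sup_{\bm c}\frac{\ATSP(\bm c)}{\ASEP(\bm c)},
\]
where $\bm c$ ranges over the costs with $\ASEP(\bm c)>0$ that satisfy the triangle inequality $c_{uv}\le c_{uw}+c_{wv}$.

\paragraph{Main contributions.}
First, we prove all of \eqref{eq:known} by hand, with explicit costs (Theorem~\ref{thm:main}). The proof uses no earlier result, not even the bound for $n=18$. The inequalities for the $(n-1)!$ tours reduce to the identity
\[
24+24+24=12+30+30 .
\]
Second, the same proof gives $\alpha_{15}\ge 19/13$, which to our knowledge is new. We do not treat $n\le 14$, where \cite{VBGGM} reproduces the bounds of \cite{EM}.

Section~\ref{sec:background} recalls shortest-path costs and the earlier constructions on which ours is modeled. Section~\ref{sec:instances} defines the instances and their fractional solutions. Section~\ref{sec:bounds} bounds the cost of tours and proves the theorem, and Section~\ref{sec:final} concludes.

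\section{Background material}\label{sec:background}

Let $D$ be a strongly connected digraph on $V$ with positive arc lengths, and let $c_{uv}$ be the distance from $u$ to $v$ in $D$. These costs are positive and satisfy the triangle inequality, and no arc of $D$ costs more than its length. A \emph{spanning walk} is a closed walk in $D$ that visits every node. Replacing each arc of a Hamiltonian cycle of $K_n$ by a shortest path gives a spanning walk whose length is the cost of the cycle. Hence any lower bound on the length of spanning walks is a lower bound on $\ATSP(\bm c)$.

A \emph{bidirected path} is a path in which every edge is replaced by two opposite arcs. Such paths are the starting point of the constructions in \cite{CGK} and \cite{BE}; for the latter see also \cite[Section 5]{KTV}. The second level of \cite{CGK} is a ring of bidirected paths, with one directed cycle through their first nodes, an oppositely directed cycle through their last nodes, and value $\frac12$ on every arc. We use such a ring with six paths, every other one being a single node.

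We claim no novelty for these digraphs. Our ratios agree with \eqref{eq:known}, so the digraphs are presumably the supports of the vertices used in \cite{EM,VBGGM}, although we have not compared them directly. The idea of reaching $n=16,17$ by collapsing $2$-cycles of an $18$-node point is from \cite{VBGGM}. What we add is a closed form for the lengths and the analysis in Section~\ref{sec:bounds}.

\section{Constructing instances with a large integrality gap}\label{sec:instances}

Fix $n\ge 15$ and put $t=\max\{18-n,0\}$. Write $n-6=k_1+k_2+k_3$ with integers $k_j$ that differ by at most one. Then exactly $t$ of them equal $3$, and the others are at least $4$. Indices are taken modulo $3$.

\begin{definition}[The digraph $D_n$]
Take three nodes $h_1,h_2,h_3$, called \emph{hubs}. For $j=1,2,3$, add a bidirected path $Q_j$ on $k_j+1$ new nodes, with ends $a_j$ and $b_j$, and add the four \emph{links}
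\[
h_j\to a_j\to h_{j+1},\qquad h_{j+1}\to b_j\to h_j .
\]
The path $Q_j$ and these links form \emph{block} $j$. Each arc of $Q_j$ has length $\ell_j=12/k_j$. Each link of block $j$ has length $g_j$, where $g_j=7$ if $k_j=3$ and $g_j=6$ otherwise.
\end{definition}

Figure~\ref{fig:D16} shows $D_{16}$. Every path has length $12$ from end to end, and
\begin{equation}\label{eq:lengths}
g_j\ge 6,\qquad g_j-\ell_j\ge 3,\qquad g_1+g_2+g_3=18+t .
\end{equation}
From now on, $\bm c$ is the distance in $D_n$, and $\bm x$ has value $\frac12$ on the arcs of $D_n$ and $0$ elsewhere.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,font=\small,
 big/.style={circle,draw,inner sep=0pt,minimum size=5.5mm},
 tiny/.style={circle,draw,inner sep=0pt,minimum size=2.5mm}]
\foreach \I/\Lab in {1/1,2/2,3/3,4/1}
  {\node[big,fill=gray!20] (h\I) at (4*\I-4,0) {$h_{\Lab}$};}
\foreach \J/\Nx/\K/\Km/\Lk/\Ln in {1/2/4/3/6/3,2/3/3/2/7/4,3/4/3/2/7/4}{
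  \node[big] (p\J-0) at (4*\J-2,1.8) {$a_{\J}$};
  \node[big] (p\J-\K) at (4*\J-2,-1.8) {$b_{\J}$};
  \foreach \I in {1,...,\Km}
    {\node[tiny] (p\J-\I) at (4*\J-2,1.8-3.6*\I/\K) {};}
  \foreach \I [count=\Prev from 0] in {1,...,\K}{
    \draw[->] (p\J-\Prev) to[bend left=20] node[right] {$\Ln$} (p\J-\I);
    \draw[->] (p\J-\I) to[bend left=20] (p\J-\Prev);}
  \draw[->] (h\J) -- node[above left] {$\Lk$} (p\J-0);
  \draw[->] (p\J-0) -- node[above right] {$\Lk$} (h\Nx);
  \draw[->] (h\Nx) -- node[below right] {$\Lk$} (p\J-\K);
  \draw[->] (p\J-\K) -- node[below left] {$\Lk$} (h\J);}
\end{tikzpicture}
\caption{The digraph $D_{16}$ and its arc lengths. The two copies of $h_1$ are the same node.}
\label{fig:D16}
\end{figure}

Feasibility of $\bm x$ follows from a decomposition into cycles, as in Cheriyan et al.\ \cite[Lemma 3.8]{CGGS}.

\begin{lemma}\label{lem:lp}
The point $\bm x$ belongs to $\pasep n$, and $\ASEP(\bm c)\le\bm c^T\bm x\le 72+2t$.
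\end{lemma}

\begin{proof}
The arcs of $D_n$ split into directed cycles: the $6$-cycle through the hubs and the $a_j$, the $6$-cycle through the hubs and the $b_j$, and a $2$-cycle for each edge of each path. Every node lies on exactly two of them, which gives \eqref{eq:deg}.

Deleting the arcs of any one of these cycles leaves $D_n$ strongly connected. Indeed, if a $6$-cycle is deleted, the other still meets all hubs and all paths. If a $2$-cycle is deleted, each piece of its path still meets a $6$-cycle. Now let $\emptyset\ne S\subsetneq V$. Some arc leaves $S$, and after its cycle is deleted another arc still does. This gives \eqref{eq:cut}.

Finally, $\bm c^T\bm x$ is at most half the total length of the arcs, which is $\sum_j(2g_j+12)=72+2t$.
\end{proof}

\section{Lower bounds on the integrality gap}\label{sec:bounds}

\subsection{The cost of a tour}

Cut a spanning walk of $D_n$ at every visit to a hub. Each piece lies in one block, and consists of a link, a walk inside the path (possibly without arcs), and another link. The directions of the links leave two possibilities.
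\begin{itemize}
\item A \emph{crossing} enters and leaves the path at the same end, and joins the two hubs of the block.
\item A \emph{return} runs from one end of the path to the other, and comes back to the hub where it started.
\end{itemize}

\begin{lemma}\label{lem:block}
If a spanning walk has $m_j$ crossings in block $j$, then its length in that block is at least
\[
2g_j+\begin{cases}12&\text{if } m_j=0,\\ 24&\text{if } m_j=1,\\ 30&\text{if } m_j\ge2.\end{cases}
\]
\end{lemma}

\begin{proof}
We drop the index $j$ and use \eqref{eq:lengths}. If the block contains a return, then it contains at least $m+1$ pieces, one of which traverses $Q$. The length is then at least $2g(m+1)+12\ge 2g+12+12m$, which suffices.

Otherwise, all nodes of $Q$ are covered by $m\ge1$ closed walks inside $Q$, each based at an end of $Q$. These walks use an edge in both directions if they use it at all. If $m=1$, every edge is used, so the length is at least $2g+24$. If $m\ge2$, at most one edge is unused, because a node between two unused edges could not be reached from either end. The length is then at least $4g+24-2\ell\ge 2g+30$.
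\end{proof}

\begin{thm}\label{thm:main}
For every $n\ge15$, we have $\alpha_n\ge\dfrac{54+t}{36+t}$, where $t=\max\{18-n,0\}$. That is,
\[
\alpha_{15}\ge\frac{19}{13},\qquad \alpha_{16}\ge\frac{28}{19},\qquad \alpha_{17}\ge\frac{55}{37},\qquad \alpha_n\ge\frac32\quad\text{for all } n\ge18 .
\]
\end{thm}

\begin{proof}
The crossings of a spanning walk form a closed walk on the triangle $h_1h_2h_3$ that visits all three hubs and uses side $h_jh_{j+1}$ exactly $m_j$ times. Such a walk either uses every side, or omits one side and uses each of the other two at least twice. Add the three bounds of Lemma~\ref{lem:block}. The constant terms sum to at least $24+24+24=72$ in the first case, and to $12+30+30=72$ in the second. Hence
\[
\ATSP(\bm c)\ge 2(g_1+g_2+g_3)+72=108+2t .
\]
By Lemma~\ref{lem:lp}, $\alpha_n\ge(108+2t)/(72+2t)$.
\end{proof}

\subsection{The bounds are attained at half-integer vertices}

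The proof of \eqref{eq:known} is now complete. In \cite{VBGGM}, each bound is moreover the exact gap of an instance whose ASEP optimum is a half-integer vertex. Our instances have this property too; Table~\ref{tab:bounds} lists their values.

\begin{lemma}\label{lem:exact}
We have $\ATSP(\bm c)=108+2t$ and $\ASEP(\bm c)=\bm c^T\bm x=72+2t$, and $\bm x$ is a vertex of $\pasep n$.
\end{lemma}

\begin{proof}
Follow the $6$-cycle through the $a_j$, and at each $a_j$ walk along $Q_j$ to $b_j$ and back. This spanning walk has length $\sum_j(2g_j+24)=108+2t$. Skipping repeated nodes gives a Hamiltonian cycle that costs no more.

Next, give weight $\ell_j/2$ to each singleton $\{v\}\subset V(Q_j)$, and weight $g_j-\ell_j/2>0$ to the set $V(Q_j)$. Let $d_{uv}$ be the total weight of the sets that contain exactly one of $u,v$. Then $\bm d$ satisfies the triangle inequality and equals the length on every arc of $D_n$, so $\bm d\le\bm c$. Applying \eqref{eq:cut} to each weighted set and to its complement, we get for all $\bm z\in\pasep n$
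\[
\bm c^T\bm z\ge\bm d^T\bm z\ge\sum_j\bigl((k_j+1)\ell_j+2g_j-\ell_j\bigr)=72+2t .
\]

Finally, suppose that $\bm z\in\pasep n$ satisfies with equality every constraint that is tight at $\bm x$. In particular, $\bm z$ vanishes outside $D_n$. For adjacent nodes $u,v$ of $Q_j$, the set $\{u,v\}$ is tight, so $z_{uv}+z_{vu}=1$. By \eqref{eq:deg}, the arcs of $Q_j$ directed towards $b_j$ therefore have a common value $\lambda_j$, and the opposite arcs have value $1-\lambda_j$. The degree constraints at $a_j$ and $h_j$ now give
\[
z_{h_ja_j}=\lambda_j,\qquad z_{a_jh_{j+1}}=z_{h_jb_{j-1}}=1-\lambda_j .
\]
The last two arcs are the only arcs of $D_n$ that leave $V(Q_j)\cup\{h_j\}$. This set is thus tight, and $\lambda_j=\frac12$. The degree constraints at $a_j$ and $b_j$ then put $\frac12$ on every link. So $\bm z=\bm x$, and $\bm x$ is a vertex.
\end{proof}

\begin{table}[ht]
\centering
\caption{The instances $D_n$ and the resulting lower bounds on $\alpha_n$. The improved bound is in bold.}
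\label{tab:bounds}
\medskip
\begin{tabular}{cccccc}
\hline
$n$ & $(k_1,k_2,k_3)$ & $\ATSP(\bm c)$ & $\ASEP(\bm c)$ & Ratio & In \cite{VBGGM}\\
\hline
15 & $(3,3,3)$ & 114 & 78 & $\mathbf{19/13}$ & $16/11$\\
16 & $(4,3,3)$ & 112 & 76 & $28/19$ & $28/19$\\
17 & $(4,4,3)$ & 110 & 74 & $55/37$ & $55/37$\\
18--22 & all $k_j\ge4$ & 108 & 72 & $3/2$ & $3/2$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
Increasing one $k_j$ by one is the $\lambda$-loop breaking of \cite{VBGGM} with $\lambda=\frac12$. That paper shows that this operation preserves vertices, and that node relabelings act on $\pasep n$ as isometries. Both facts support its search for good vertices, and neither is needed here.
\end{remark}

\section{Conclusions}\label{sec:final}

The bounds of \cite{VBGGM} for $16\le n\le22$, and a better bound for $n=15$, follow from one estimate for a block and the two ways of touring a triangle. The proof also explains the fractions. A tour that omits a side of the triangle can skip an edge in each of the other two paths. In a path with only three edges this saves more, and we compensate by raising its links from $6$ to $7$. Each such path adds $1$ to both the numerator and the denominator of $54/36$. We leave open whether any of these lower bounds equals $\alpha_n$.

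\end{document}
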